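# The Total Mass of the Ising Pseudo-likelihood and Inconsistency of Its Normalized Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-likelihood of an Ising model is not a probability mass function: its sum over all configurations is a number $J\ge1$. We determine $J$ and the effect of dividing by it. For a class of mean-field models that extends to low temperatures, every solution of the mean-field equation, stable or not, contributes the inverse of a Jacobian determinant to $J$. On regular expanders of degree $1\ll d\ll n$, the normalized pseudo-likelihood therefore concentrates on the unstable solution whenever there is one. If $d\ll n/\log n$, the posterior built from it and its Gaussian variational approximations converge to exactly half the true inverse temperature, at every temperature and nonzero field. For an arbitrary Ising model whose interaction matrix has squared Frobenius norm $s\le n$, we prove $\log J\le\frac s2\log\frac ns+O(s)$, and show that the constant $\frac12$ is optimal.

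## 1. Introduction

The Ising model describes a dependent binary vector through an interaction matrix and an external field. Its normalizing constant is intractable, so inference is usually based on the pseudo-likelihood of Besag [6], the product of the one-site conditional probabilities.

Pseudo-likelihood estimation from one observation is studied in [7, 10, 14], and limit distributions are obtained in [12]. On the Bayesian side, [17] gives asymptotics for pseudo-posteriors and [1] corrects their scale. Kim, Bhattacharya and Maiti [15] approximate the pseudo-posterior of the two-parameter model by variational Bayes. To apply inequalities valid for densities, they introduce the total mass $J$ of the pseudo-likelihood $L$ and the probability mass function $\tilde L=L/J$. This suggests a question. *How large is $J$, and is $\tilde L$, being a true likelihood, a better substitute for the Ising likelihood than $L$?*

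For Gaussian fields the answer is classical. Normalizing the pseudo-likelihood of a conditional autoregression [5] with precision $I-A$ gives a simultaneous autoregression [21], and $J=|\det(I-A)|^{-1}$. For binary variables there is no such change of variables. That products of binary conditionals need not sum to one is familiar from econometrics [19], but we know of no previous evaluation of $J$ in the regimes below.

Two bounds come closest. Let $s$ be the squared Frobenius norm of the interaction matrix. Proposition 2.4 of Augeri [2], applied to the set of local fields, gives $\log J=O(\sqrt{ns})$. Lemma A.8 of [15] asserts, for bounded row sums, that $\log J=o(n\epsilon_n^2\log(1/\epsilon_n))$ when $s=o(n\epsilon_n^2)$. Its proof bounds an $\ell^1$ distance by an $\ell^2$ distance, and uses that $o(n\epsilon_n^2)$ eigenvalues are large after showing this only with $o(n)$. With these steps corrected, it gives no better than $n^{2/3}s^{1/3}$. Theorem 3.7 below implies the asserted bound.

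*Methodological Contribution:* We show that the pseudo-likelihood should not be normalized. On regular expanders, which include the random regular graphs simulated in [15] when the degree grows, normalization turns a consistent procedure into one that converges to $\beta_0/2$. The factor two is the discrete counterpart of $(I-A)^2\approx I-2A$, and it persists at all temperatures. As a model for the data, $\tilde L$ can even have magnetization opposite in sign to the field.

*Theoretical Contribution:* We prove a determinant formula for $J$, a discrete analogue of the Kac–Rice formula and of Ramer's change of variables [18]. We also find the worst-case size of $\log J$ with its leading constant. On $d$-regular graphs this lowers the bound from $O(n/\sqrt d)$ to $O(n\log d/d)$. The proofs borrow the separation of large eigenvalues from [4, 16], comparison with a product measure from [13], and Lindeberg-type replacement from [9].

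Section 2 fixes the notation. Section 3 states the results and sketches their proofs, and Section 4 gives examples. Complete proofs are in the appendices.

## 2. Model and methods

### 2.1. Ising model

Let $A$ be a symmetric $n\times n$ matrix with zero diagonal, and let $h\in\mathbb R^n$. The Ising model is
$$\mu(x)=Z^{-1}\exp\big(\tfrac12x^\top Ax+h^\top x\big),\qquad x\in\{-1,1\}^n .$$
We write $s=\|A\|_F^2$, $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\bar x$ for the average of the coordinates of $x$. The two-parameter model on a $d$-regular graph has $\theta=(\beta,B)$, $A=\beta W$ and $h=B\mathbf 1$, where $\beta>0$ and $W$ is the adjacency matrix divided by $d$.

**Definition 2.1** (Regular expanders). A sequence of regular graphs is a sequence of expanders if $R=W-\mathbf 1\mathbf 1^\top/n$ satisfies $\|R\|\to0$.

Since $\|R\|_F^2=n/d-1$, this forces $d\to\infty$. Random $d$-regular graphs with $d\to\infty$ are expanders with high probability; see [20] and its references.

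### 2.2. Pseudo-likelihood

Let $P_m$ be the product law on $\{-1,1\}^n$ with mean $m$, and put $V_m=\operatorname{diag}(1-m_i^2)$. With $b(u)=\tanh(h+Au)$, taken coordinatewise, define
$$L(x)=\prod_i\mu(x_i\mid x_j,\ j\ne i)=P_{b(x)}(x),\qquad J=\sum_xL(x),\qquad \tilde L=L/J .$$
Jensen's inequality and the chain rule give
$$\log J\ge \mathbb E_\mu\log\frac L\mu=\sum_i\mathbb E_\mu\,\mathrm{KL}\big(\mu(x_i=\cdot\mid x_j,\,j\neq i),\ \mu(x_i=\cdot\mid x_j,\,j<i)\big)\ge0. \tag{2.1}$$
The middle quantity is the dual total correlation of $\mu$; see [3].

Put $\psi_y(z)=\log\cosh(y+z)-\log\cosh y-z\tanh y$. Then $\psi_y\ge0$, $0<\psi_y''\le1$ and $|\psi_y'''|\le1$. For $m=\tanh y$, $\epsilon=x-m$ and $w=h+Ax-y$, direct substitution gives
$$\log\frac{L(x)}{P_m(x)}=w^\top\epsilon-\sum_i\psi_{y_i}(w_i). \tag{2.2}$$

### 2.3. Bayesian formulation and variational inference

As in [15], the prior $p$ makes $\log\beta$ and $B$ independent standard normal variables. Given one observation $X$, let
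$$\Pi(d\theta)\propto L_\theta(X)p(\theta)\,d\theta,\qquad \tilde\Pi(d\theta)\propto\tilde L_\theta(X)p(\theta)\,d\theta .$$
Let $\mathcal Q$ be either the mean-field or the full bivariate Gaussian family for $(\log\beta,B)$. The variational posteriors $Q^*$ and $\tilde Q^*$ minimize $\mathrm{KL}(Q,\Pi)$ and $\mathrm{KL}(Q,\tilde\Pi)$ over $Q\in\mathcal Q$.

## 3. Main Theoretical Results

Consider a sequence of models with $n\to\infty$, and put $\bar s=\max(1,\lceil s\rceil)$. Let $\mathcal M=\{m:m=b(m)\}$ be the set of solutions of the mean-field equation. It is nonempty by Brouwer's theorem.

**Assumption 1** (Bounded norm). $\|A\|\le\gamma$ for a constant $\gamma$.

**Assumption 2** (Small-set expansion). With $A_S$ the submatrix of rows in $S$,
$$\tau:=\max_{|S|\le\bar s}\|A_S\|\to0 .$$

**Assumption 3** (Nondegenerate solutions). $\mathcal M$ is finite, and $|u-b(u)|\ge c_0\operatorname{dist}(u,\mathcal M)$ for all $u\in[-1,1]^n$ and a constant $c_0>0$.

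No sign condition on $A$ is made, and the number of solutions may grow with $n$. Assign each configuration $x$ to a solution $m$ minimizing $|A(x-m)|$. Let $\mathcal C_m$ be the resulting cell, and put
$$J_m=\sum_{x\in\mathcal C_m}L(x),\qquad D_m=|\det(I-V_mA)| .$$

**Theorem 3.1** (Determinant formula). *Under Assumptions 1–3, $\log J_m=-\log D_m+o(\bar s)$ uniformly in $m\in\mathcal M$. Hence*
$$\log J=\log\sum_{m\in\mathcal M}\frac1{|\det(I-V_mA)|}+o(\bar s).$$

For bounded $s$, as on dense graphs, this determines $J$ up to a factor $1+o(1)$. The free energy of a solution does not appear, so metastable and unstable solutions suffer no penalty of order $n$.

The proof uses three lemmas, established in Appendix A. Let $\delta=1/32$. Let $\Lambda$ be the diagonal matrix of the $k\le s/\delta^2$ eigenvalues of $A$ exceeding $\delta$, and let the columns of $U$ be corresponding orthonormal eigenvectors. Put $A'=A-U\Lambda U^\top$ and $M=A'+\delta UU^\top$. For $t\in\mathbb R^k$, define $m(t)$ and $r(t)$ by
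$$m(t)=\tanh\big(h+U\Lambda t+A'm(t)\big),\qquad r(t)=t-U^\top m(t). \tag{3.1}$$
When $k=0$, integration over $\mathbb R^k$ means evaluation at its only point.

**Lemma 3.2.** *For every $A$ and $h$, (3.1) has a unique solution, which is smooth in $t$. With $\epsilon_t=x-m(t)$ and a universal constant $C$,*
$$L(x)\le e^{Cs}\int_{\mathbb R^k}P_{m(t)}(x)\exp\Big(\epsilon_t^\top M\epsilon_t-\frac\delta2|r(t)|^2\Big)dt .$$

**Lemma 3.3.** *Under Assumptions 1–3, there are $c,C>0$ such that for all $m\in\mathcal M$,*
$$\sum_{x\in\mathcal C_m}L(x)e^{c|A(x-m)|^2}\le e^{Cs}.$$
*Moreover, $|A(m-m')|^2/\bar s\to\infty$ uniformly over distinct $m,m'\in\mathcal M$.*

Fix a smooth convex function $\phi$ with $\phi(z)=0$ for $z\le0$ and $\phi(z)=16(z-1)$ for $z\ge2$. For a constant $K\ge1$, put $\chi(w)=\bar s\,\phi(|w|^2/\bar s-K)$.

**Lemma 3.4.** *For $m\in\mathcal M$ and $g\sim N(0,V_m)$, let*
$$Y_0=\sum_xL(x)e^{-\chi(A(x-m))},\qquad Y_1=\mathbb E\exp\big(g^\top Ag-\tfrac12g^\top AV_mAg-\chi(Ag)\big).$$
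*Under Assumptions 1 and 2, $\log Y_0=\log Y_1+o(\bar s)$. Under the law proportional to the summand of $Y_0$, the mean of $|A(x-m)|^2/\bar s$ is bounded. Both statements are uniform in $m$.*

**Sketch of proof of Theorem 3.1:** Lemma 3.2 dominates $L$ by a mixture of tilted product laws, with small weights away from the solutions. Lemma 3.3 turns this into localization near $\mathcal M$. Near each solution, Lemma 3.4 replaces the spins by Gaussian variables, and a linear change of variables produces $1/D_m$.

**Corollary 3.5** (Mass on expanders). *Consider the two-parameter model on regular expanders. Suppose all roots of $m=\tanh(\beta m+B)$ are simple, and put $a_m=\beta(1-m^2)$. Then*
$$\log J=\log\sum_m\frac{e^{-a_m}}{|1-a_m|}\exp\Big(\frac{a_m^2}2\Big(\frac nd-1\Big)\Big)+o\Big(\frac nd\Big).$$
*If also $d=o(n)$, and $m_\circ$ is the root of smallest absolute value, then*
$$\log J\sim\frac{n}{2d}\,\beta^2(1-m_\circ^2)^2,\qquad \bar x\to m_\circ\ \text{ in probability under }\tilde L .$$
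*When there are three roots, $m_\circ$ is the unstable one ($a_{m_\circ}>1$), and for $B\ne0$ its sign is opposite to that of $B$.*

We next turn to inference.

**Theorem 3.6** (Normalization halves the inverse temperature). *Let $X$ follow the two-parameter model on regular expanders with $d=o(n/\log n)$, at any $\theta_0=(\beta_0,B_0)$ with $\beta_0>0$ and $B_0\neq0$. Let $m_0$ be the root of $m=\tanh(\beta_0m+B_0)$ with the sign of $B_0$, and put*
$$\theta^*=\big(\beta_0/2,\ B_0+\beta_0m_0/2\big).$$
*Then $\tilde\Pi$ and $\tilde Q^*$ give every neighborhood of $\theta^*$ a mass tending to one in probability. The same holds for $\Pi$ and $Q^*$ with $\theta_0$ in place of $\theta^*$.*

**Sketch of proof of Theorem 3.6:** The magnetization confines $\theta$ to the line $\beta m_0+B=\beta_0m_0+B_0$. Along this line, in units of $(1-m_0^2)^2n/d$, the log pseudo-likelihood is $\beta\beta_0-\beta^2/2$ plus a constant. In the same units $\log J$ is at least $\beta^2/2$, with equality at $\theta^*$ by Corollary 3.5. The maximum moves from $\beta_0$ to $\beta_0/2$.

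The last result needs none of Assumptions 1–3.

**Theorem 3.7** (Worst-case mass). *There is a universal constant $C$ with the following properties.*

*(a) For every $A$ with $0<s\le n$ and every $h$,*
$$\log J\le\frac s2\log\frac ns+Cs .$$
*If $\lambda_{\max}(A)\le1-\eta$ with $\eta\in(0,1]$, then also $\log J\le s\log(1/\eta)+Cs$.*

*(b) For $1\le s_0\le n/C$, there is a model with $A_{ij}\ge0$ and $s\le s_0$ such that*
$$\log J\ge\frac{s_0-1}2\log\frac n{s_0}-Cs_0\log\log\frac n{s_0}.$$

*(c) If $\sum_j|A_{ij}|\le\gamma$ and $|h_i|\le\gamma$ for all $i$, then $\log J\ge c_\gamma s$, where $c_\gamma>0$ depends only on $\gamma$.*

Thus the largest value of $\log J$ over $\|A\|_F^2\le s$ is $(\frac12+o(1))s\log(n/s)$ when $1\ll s\ll n$. For bounded row sums and fields, $\log J=o(n)$ holds exactly when $s=o(n)$, which is the mean-field condition of [4].

**Sketch of proof of Theorem 3.7:** In Lemma 3.2, an eigenvalue $\lambda<1$ costs $\log\frac1{1-\lambda}$, and no eigenvalue costs more than $\frac12\log(n/s)$. For (b), we tune the fields of a rank-one model so that its free energy is almost flat on a long interval. Part (c) follows from (2.1).

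## 4. Examples

### 4.1. Dense graphs

The complete graphs are expanders. For the Curie–Weiss model with simple roots, Corollary 3.5 gives
$$J\to\sum_m\frac{e^{-a_m}}{|1-a_m|}.$$

On any regular graph with $d\gg\sqrt n$, Assumption 2 holds because $\tau^2\le\bar s\beta^2/d$. Assumption 3 holds whenever $\|A\|\le\gamma$ and $\lambda_{\max}(A)\le1-\eta$. Indeed, for $m\in\mathcal M$ we have $u-b(u)=(I-DA)(u-m)$ with $D$ diagonal and $0\prec D\preceq I$. The inverse $(I-DA)^{-1}=I+(D^{-1}-A)^{-1}A$ has norm at most $1+\gamma/\eta$. So Theorem 3.1 applies to all these graphs for $\beta<1$, with a single term.

### 4.2. Random regular graphs

Let $1\ll d\ll n/\log n$. For the parameters $(0.7,0.2)$ and $(1.2,0.2)$ used in [15], the limits $\theta^*$ are approximately $(0.35,0.375)$ and $(0.6,0.70)$. At $(\beta,B)=(2,0.2)$ the Ising magnetization tends to about $0.97$, while under $\tilde L$ it tends to about $-0.20$. These numbers are evaluations of the limits above, not simulation output.

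## 5. Conclusion

In the setting of Theorem 3.1, the pseudo-likelihood distributes its mass over all mean-field solutions with inverse determinant weights. On expanders, the logarithm of this mass has the same order as the information that separates $\beta$ from $B$, so dividing by it destroys consistency. We do not know whether Assumption 2 can be weakened to $\max_i\sum_jA_{ij}^2\to0$. The extremal models of Theorem 3.7 have site-dependent fields, and we have not determined the best constant for a constant field.

## Appendix A

### A.1. Preliminary notation and lemmas

The constants $c,C$ may change from line to line. Put
$$\rho_i^2=\sum_jA_{ij}^2,\qquad \|w\|_\sharp=\max_{|S|\le\bar s}|w_S|,\qquad T(w)=\sum_i\min(1,|w_i|)w_i^2\le|w|^2 .$$
Then $\|A\xi\|_\sharp\le\tau|\xi|$ and $\rho_i\le\tau$. Separating the $\bar s$ largest coordinates of $w$ from the rest gives
$$T(w)\le\|w\|_\sharp^2+\bar s^{-1/2}\|w\|_\sharp|w|^2. \tag{A.1}$$

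We use the convex and Gaussian concentration inequalities [8] in the following form. Let $f$ be convex and $\tau$-Lipschitz. Let its arguments be independent, and either all in intervals of length two or all Gaussian with variance at most one. Then $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct^2/\tau^2}$.

**Lemma A.1.** *Let $u_i$ be independent with $\mathbb Ee^{tu_i}\le e^{t^2/2}$ for all $t$. Suppose $f(\lambda)\le\min(1/16,\ \alpha\lambda+\kappa\lambda^2)$ on the spectrum of $A$, where $\kappa\ge\max(1,|\alpha|)$. Then $\mathbb E\exp(u^\top f(A)u)\le e^{C_\kappa s}$.*

Centered spins satisfy the hypothesis on $u_i$ by Hoeffding's lemma.

*Proof.* We may increase $f$ to the truncation of $\alpha\lambda+\kappa\lambda^2$ to $[-1/16,1/16]$. Then $|f(\lambda)|\le C_\kappa|\lambda|$ and $|f(\lambda)-\alpha\lambda|\le C_\kappa\lambda^2$. Split $f(A)=D+N$ into its diagonal and off-diagonal parts. We have $\|D\|\le1/16$, $\|N\|\le1/8$ and $\|N\|_F^2\le C_\kappa s$. Since $A$ has zero diagonal, $\sum_i|D_{ii}|$ is at most the trace norm of $f(A)-\alpha A$, hence at most $C_\kappa s$.

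The form $u^\top Nu$ is affine in each coordinate. Replacing the coordinates one at a time by standard Gaussians, and using $\operatorname{tr}N=0$, gives
$$\mathbb Ee^{2u^\top Nu}\le\det(I-4N)^{-1/2}\le e^{8\|N\|_F^2}.$$
Also $\mathbb Ee^{2u^\top Du}\le\prod_i(1-4|D_{ii}|)^{-1/2}\le e^{C_\kappa s}$. Apply the Cauchy–Schwarz inequality. ∎

Call a sequence of events *negligible* if $\bar s^{-1}\log\mathbb P(E)\to-\infty$.

**Lemma A.2.** *Suppose $\tau\to0$. Let $x\sim P_m$ and $g\sim N(0,V_m)$ be independent, and put $\epsilon=x-m$ and $u=\sqrt{1-q}\,\epsilon+\sqrt q\,g$. The following hold uniformly in $m$ and $q\in[0,1]$.*

*(i) For each $\alpha>0$, the event $\|Au\|_\sharp>\alpha\sqrt{\bar s}$ is negligible.*

*(ii) Let $\mathbb Q$ have a density $f$ with $\mathbb E[f^2e^{|Au|^2}]\le e^{C\bar s}$. Then negligible events have $\mathbb Q$-probability $o(1)$, every moment of $|Au|^2/\bar s$ under $\mathbb Q$ is bounded, and $\mathbb E_{\mathbb Q}T(Au)=o(\bar s)$.*

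*Proof.* The function $\|A\epsilon\|_\sharp$ is convex and $\tau$-Lipschitz in $\epsilon$, and
$$\mathbb E\|A\epsilon\|_\sharp^4\le\bar s\sum_i\mathbb E(A\epsilon)_i^4\le C\bar s\sum_i\rho_i^4\le C\tau^2\bar s^2 .$$
The same is true for $g$, so concentration gives (i).

For (ii), Cauchy–Schwarz gives $\mathbb E_{\mathbb Q}[e^{|Au|^2/2}1_E]\le e^{C\bar s}\mathbb P(E)^{1/2}$ for every event $E$. This proves the first two claims. By (i) and (A.1), $T(Au)/\bar s\to0$ in $\mathbb Q$-probability. It is uniformly integrable because $T(w)\le|w|^2$. ∎

### A.2. Technical details of Lemma 3.2

Let $H(m)$ be the entropy of $P_m$. The first equation in (3.1) is the stationarity condition for
$$\tfrac12m^\top A'm+(h+U\Lambda t)^\top m+H(m).$$
The Hessian is $A'-V_m^{-1}\preceq-(1-\delta)I$, and the maximum over the cube is interior. Hence the solution exists and is unique. It is smooth by the implicit function theorem.

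Put $z=U^\top\epsilon_t$ and $\xi=U^\top x-t=z-r(t)$. In (2.2) with $m=m(t)$, we have $w=A'\epsilon_t+U\Lambda\xi$. Since $\psi\ge0$,
$$L(x)\le P_{m(t)}(x)\exp(\epsilon_t^\top A'\epsilon_t+z^\top\Lambda\xi). \tag{A.2}$$
For scalars $z,\xi$ and $\lambda\ge\delta$,
$$\delta z^2-\frac\delta2(z-\xi)^2-\lambda z\xi+\frac{\lambda^2\xi^2}{2\delta}=\frac{(\delta z-(\lambda-\delta)\xi)^2}{2\delta}+(\lambda-\delta)\xi^2\ge0 .$$
Summing over coordinates gives
$$z^\top\Lambda\xi-\frac{|\Lambda\xi|^2}{2\delta}\le\delta|z|^2-\frac\delta2|r(t)|^2 .$$
Multiply (A.2) by $e^{-|\Lambda\xi|^2/2\delta}$ and integrate over $t$. The left side becomes $L(x)\prod_{j\le k}(\sqrt{2\pi\delta}/\lambda_j)$. Since $\log(\lambda_j/\sqrt{2\pi\delta})\le C\lambda_j^2$, the lemma follows. ∎

### A.3. Technical details of Lemma 3.3

The arguments of $\tanh$ in $m(t)$ and $b(m(t))$ differ by $U\Lambda r(t)$. By Assumption 3, some $m'\in\mathcal M$ therefore satisfies $|m(t)-m'|\le\gamma|r(t)|/c_0$. For $x\in\mathcal C_m$,
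$$|A(x-m)|\le|A(x-m')|\le|A\epsilon_t|+C|r(t)| .$$
Also $t-U^\top m=r(t)+U^\top(x-m)-U^\top\epsilon_t$, and $|U^\top\xi|\le|A\xi|/\delta$ for every $\xi$. Hence
$$|A(x-m)|^2+|t-U^\top m|^2\le C_1\big(|A\epsilon_t|^2+|r(t)|^2\big).$$
Choose $c$ with $cC_1\le\min(\delta/2,\delta/\gamma^2)$. Lemma 3.2 gives
$$\sum_{x\in\mathcal C_m}L(x)e^{c|A(x-m)|^2}\le e^{Cs}\int e^{-c|t-U^\top m|^2}\,\mathbb E_{P_{m(t)}}e^{\epsilon_t^\top(M+cC_1A^2)\epsilon_t}\,dt .$$
The matrix $M$ is the function $\min(\lambda,\delta)$ of $A$, so Lemma A.1 bounds the expectation by $e^{Cs}$. The remaining integral is $(\pi/c)^{k/2}\le e^{Cs}$. This proves the first claim.

Letting $u\to m$ in Assumption 3 gives
$$\|(I-V_mA)^{-1}\|\le1/c_0. \tag{A.3}$$
For distinct solutions $m,m'$, put $\xi=m'-m$ and $w=A\xi$. Expanding $b(m')-b(m)$ shows that the $i$th coordinate of $(I-V_mA)\xi$ is at most $\min(1,|w_i|)|w_i|$ in absolute value. By (A.1) and (A.3),
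$$c_0^2|\xi|^2\le T(w)\le\tau^2|\xi|^2+\gamma^2\tau|\xi|^3/\sqrt{\bar s}.$$
Thus $|\xi|/\sqrt{\bar s}\to\infty$. Finally $|A\xi|\ge|\xi|$, because $\tanh$ is 1-Lipschitz. ∎

### A.4. Technical details of Lemma 3.4

Constants in this proof may depend on $K$. We have
$$16|w|^2-C\bar s\le\chi(w)\le16|w|^2,\qquad|\nabla\chi(w)|\le32|w| .$$
The second and third derivatives of $\chi$ along unit vectors are bounded by $C$.

Put $y=h+Am$ and $v_i=1-m_i^2$. For $q\in[0,1]$, define
$$\Psi_q(w)=\sum_i\Big[(1-q)\psi_{y_i}(w_i)+\frac q2v_iw_i^2\Big]+\chi(w),\qquad F_q(u)=u^\top Au-\Psi_q(Au).$$
Let $Y_q=\mathbb Ee^{F_q(u)}$, with $u$ as in Lemma A.2. By (2.2), this agrees with the stated $Y_0$ and $Y_1$. Let $\mathbb Q_q$ have density $e^{F_q(u)}/Y_q$.

*Step 1: bounds under $\mathbb Q_q$.* We have $\mathbb Eu^\top Au=0$, $\Psi_q(w)\le17|w|^2$ and $\mathbb E|Au|^2\le s$. Jensen's inequality gives $Y_q\ge e^{-17s}$. Also
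$$2F_q(u)+|Au|^2\le u^\top(2A-31A^2)u+C\bar s,$$
and $2\lambda-31\lambda^2\le1/31$. By Lemma A.1, Lemma A.2(ii) applies to $\mathbb Q_q$. Taking $q=0$ proves the second claim of the lemma.

Next, $\nabla F_q=2Au-A\nabla\Psi_q(Au)$ and $|\nabla\Psi_q(w)|\le33|w|$. Hence
$$|\nabla F_q|\le C|Au|,\qquad\|\nabla F_q\|_\sharp\le2\|Au\|_\sharp+33\tau|Au| .$$
By (A.1) and uniform integrability, as in Lemma A.2,
$$\mathbb E_{\mathbb Q_q}\big[T(Au)+T(\nabla F_q)\big]=o(\bar s) \tag{A.4}$$
uniformly in $q$ and $m$.

*Step 2: the derivative in $q$.* Since $F_q(u)\le|u|^2/64+C\bar s$, the function $Y_q$ is continuous on $[0,1]$, and for $0<q<1$ we may differentiate under the expectation:
$$Y_q'=\mathbb E\big[(\partial_qF_q)e^{F_q}\big]+\frac12\sum_i\mathbb E\Big[\Big(\frac{g_i}{\sqrt q}-\frac{\epsilon_i}{\sqrt{1-q}}\Big)\partial_ie^{F_q}\Big].$$
Taylor's theorem gives $|\partial_qF_q|\le T(Au)$.

Fix $i$. Let $I_i$ be the segment joining the two values of $u$ obtained from $x_i=\pm1$, with all other variables fixed. Its length is $2\sqrt{1-q}$. By Gaussian integration by parts, the $g_i$ term equals $v_i\mathbb E\,\partial_i^2e^{F_q}$. By the identity $\mathbb E[\epsilon_iG(x_i)]=v_i(G(1)-G(-1))/2$, the $\epsilon_i$ term equals $v_i$ times the expected average of $\partial_i^2e^{F_q}$ over $I_i$. Their difference is at most
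$$v_i\,\mathbb E\operatorname*{osc}_{I_i}\partial_i^2e^{F_q} \tag{A.5}$$
in absolute value.

Since $A_{ii}=0$, we have $|\partial_i^2F_q|\le C\rho_i^2$ and $|\partial_i^3F_q|\le C\rho_i^3$. Let $\zeta_i$ be $\rho_i$ plus the smaller of the two endpoint values of $|\partial_iF_q|$. It does not depend on $x_i$. On $I_i$,
$$|\partial_i^2e^{F_q}|\le C\zeta_i^2e^{F_q},\qquad|\partial_i^3e^{F_q}|\le C\zeta_i^3e^{F_q}.$$
The bound on $\partial_i^2F_q$ also shows that $\sup_{I_i}e^{F_q}$ is at most $C$ times the larger endpoint value. Each endpoint has probability at least $v_i/4$. Therefore (A.5) is at most $C\,\mathbb E[\min(1,\zeta_i)\zeta_i^2e^{F_q}]$.

Now use $\zeta_i\le\rho_i+|\partial_iF_q(u)|$ and $\sum_i\rho_i^3\le\tau s$. With (A.4), this gives
$$|Y_q'|/Y_q\le C\,\mathbb E_{\mathbb Q_q}\big[T(Au)+T(\nabla F_q)\big]+C\tau s=o(\bar s).$$
Integrating over $q$ completes the proof. ∎

## Appendix B

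### B.1. Proof of Theorem 3.1

Write $V=V_m$. We have
$$-\tfrac12u^\top V^{-1}u+u^\top Au-\tfrac12u^\top AVAu=-\tfrac12|V^{-1/2}(I-VA)u|^2 .$$
A linear change of variables therefore gives
$$D_mY_1=\mathbb E\exp\big(-\chi(A(I-VA)^{-1}g)\big).$$
By (A.3), $\mathbb E|A(I-VA)^{-1}g|^2\le s/c_0^2$. Markov's inequality yields $1-1/(c_0^2K)\le D_mY_1\le1$.

The eigenvalues of $V^{1/2}AV^{1/2}$ have sum zero and sum of squares at most $s$. Since $\log|1-z|\le z^2/2-z$, we get $D_m\le e^{s/2}$.

The first part of Lemma 3.3 gives $J_m\le Y_0+e^{(C-cK)\bar s}$, with $c,C$ independent of $K$. Its second part, with the mean bound in Lemma 3.4, shows that $\mathcal C_m$ carries a fraction $1-o(1)$ of $Y_0$. Thus $J_m\ge(1-o(1))Y_0$. By Lemma 3.4, for each large fixed $K$,
$$\Big(1-\frac1{c_0^2K}\Big)e^{-o(\bar s)}\le D_mJ_m\le e^{o(\bar s)}+e^{(C-cK)\bar s}.$$
Take logarithms and divide by $\bar s\ge1$. Let $n\to\infty$ and then $K\to\infty$. ∎

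### B.2. Proof of Corollary 3.5

We have $\|A\|=\beta$, $s=\beta^2n/d$ and $\tau\le\beta\sqrt{\bar s/n}+\beta\|R\|\to0$. Write $u=\bar u\mathbf 1+u^\perp$. Then
$$|u-b(u)|\ge\Big(n\big(\bar u-\tanh(\beta\bar u+B)\big)^2+|u^\perp|^2\Big)^{1/2}-\beta\|R\|\,|u^\perp| .$$
For large $n$, the right side is at least half its first term. So $\mathcal M$ consists of the vectors $m\mathbf 1$ with $m$ a scalar root, and simplicity of the roots gives Assumption 3.

The nontrivial eigenvalues of $W$ are uniformly $o(1)$, with sum $-1$ and sum of squares $n/d-1$. Hence
$$-\log D_m=-\log|1-a_m|-a_m+\tfrac12a_m^2(n/d-1)+o(n/d).$$
Theorem 3.1 gives the first formula.

The roots solve $\operatorname{artanh}m-\beta m=B$. The left side is odd, and it decreases exactly on the central interval where $\beta(1-m^2)>1$. Thus there is either one root, or one in each of three monotone pieces. In the second case the central root has strictly smallest absolute value, and its sign is opposite to that of $B$.

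If $n/d\to\infty$, the cell of $m_\circ$ therefore carries a fraction $1-o(1)$ of $J$. Finally, $|A(x-m_\circ\mathbf 1)|^2\ge\beta^2n(\bar x-m_\circ)^2$. Lemma 3.3, $J\ge1$ and $s=o(n)$ give $\bar x\to m_\circ$. ∎

### B.3. Proof of Theorem 3.6

By symmetry, assume $B_0>0$. Put
$$\sigma=n/d,\qquad y_0=\beta_0m_0+B_0,\qquad v_0=1-m_0^2,\qquad P=P_{m_0\mathbf 1}.$$
Note that $\log n=o(\sigma)$ and $\sigma=o(n)$.

*Step 1: quadratic tilts.* Let $x\sim P_{u\mathbf 1}$ with $u=\tanh y$, and put $v=1-u^2$ and $\epsilon=x-u\mathbf 1$. The matrix $R_0=R+I/n$ has zero diagonal, $\|R_0\|\to0$ and $\|R_0\|_F^2=\sigma+O(1)$. With $w=R_0\epsilon$, we have $|w-Rx|\le2/\sqrt n$ and $\epsilon^\top R_0\epsilon=x^\top Rx+O(1)$.

The function $|w|$ is convex and $o(1)$-Lipschitz, and its second moment is $v\|R_0\|_F^2$. Concentration, Lemma A.2(i) for $R_0$, and (A.1) show that for each $\alpha>0$ the event
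$$\big||w|^2-v\sigma\big|+T(w)>\alpha\sigma \tag{B.1}$$
is negligible, uniformly in $u$. The same holds with $Rx$ in place of $w$.

Tilt by $e^{a\epsilon^\top R_0\epsilon}$, with $a$ bounded. The normalizer is at least one by Jensen's inequality, so Lemma A.1 shows that Lemma A.2(ii) applies. Under the tilted law, the conditional mean of $\epsilon_i$ given the other spins is $\psi_y'(2aw_i)$. The derivative in $a$ of the log normalizer is therefore
$$\sum_i\mathbb E_a\big[w_i\psi_y'(2aw_i)\big]=2av\,\mathbb E_a|w|^2+O(\mathbb E_aT(w))=2av^2\sigma+o(\sigma).$$
Integrating gives, uniformly in bounded $a$ and in $u\in[-1,1]$,
$$\log\mathbb E_{P_{u\mathbf 1}}e^{ax^\top Rx}=a^2(1-u^2)^2\sigma+o(\sigma). \tag{B.2}$$
The cases $u=\pm1$ are trivial.

*Step 2: the magnetization.* Let $f(u)=\beta_0u^2/2+B_0u+H(u)$, with $H$ the one-site entropy. We have $f(u)>f(-u)$ for $u>0$. On $[0,1)$, the derivative $f'$ is strictly concave and $f'(0)>0$. So $m_0$ is the unique maximizer of $f$, and $f''(m_0)<0$. With $I(u)=\mathrm{KL}(P_u,P_{m_0})$ for one site, there is thus $c_1>0$ such that
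$$I(u)-\tfrac12\beta_0(u-m_0)^2=f(m_0)-f(u)\ge2c_1(u-m_0)^2 .$$

Let $\nu_{a,a'}$ be the tilt of $P$ by $\exp(ax^\top Rx+a'n(\bar x-m_0)^2)$, with normalizer $N(a,a')$. We claim that, uniformly for bounded $a$ and $0\le a'\le\beta_0/2+c_1$,
$$\log N(a,a')=a^2v_0^2\sigma+o(\sigma). \tag{B.3}$$
The lower bound follows from (B.2). For the upper bound, $P(x)=e^{-nI(u)}P_{u\mathbf 1}(x)$ on $\{\bar x=u\}$. Summing over the $n+1$ possible values of $u$ gives
$$N(a,a')\le\sum_u\exp\big(-c_1n(u-m_0)^2+a^2v_0^2\sigma+C\sigma|u-m_0|+o(\sigma)\big).$$
This proves (B.3), because $\sigma^2/n+\log n=o(\sigma)$.

Now let $a'\le\beta_0/2$. Chernoff's bound and (B.3) show that under $\nu_{a,a'}$,
$$n(\bar x-m_0)^2=o_p(\sigma),\qquad x^\top Rx=2av_0^2\sigma+o_p(\sigma). \tag{B.4}$$
Also by (B.3), $d\nu_{a,a'}/dP$ has $L^{1+c}(P)$ norm at most $e^{C\sigma}$ for some $c>0$. By Hölder's inequality, the events (B.1) with $u=m_0$ have $\nu_{a,a'}$-probability $o(1)$. Hence, for some $\alpha_n\to0$, the set
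$$\mathcal T=\Big\{x:\ n(\bar x-m_0)^2+\big||Rx|^2-v_0\sigma\big|+T(Rx)\le\alpha_n\sigma\Big\}$$
has $\nu_{a,a'}$-probability tending to one, uniformly for $0\le a\le3\beta_0$ and $0\le a'\le\beta_0/2$. The law of $X$ is $\nu_{\beta_0/2,\beta_0/2}$.

*Step 3: the two objectives.* Put $z=\beta m_0+B-y_0$ and $\mathcal K=\{\theta:0\le\beta\le3\beta_0,\ |z|\le1\}$. Apply (2.2) with $m=m_0\mathbf 1$, so that
$$w=z'\mathbf 1+\beta Rx,\qquad z'=z+\beta(\bar x-m_0).$$
Expanding $\psi=\psi_{y_0}$ around $z'$ and using $\mathbf 1^\top Rx=0$ gives
$$\log\frac{L_\theta(x)}{P(x)}=nz'(\bar x-m_0)+\beta x^\top Rx-n\psi(z')-\tfrac12\beta^2\psi''(z')|Rx|^2+O(T(Rx)).$$
On $\mathcal T$, both $n|z||\bar x-m_0|$ and $|z|\sigma$ are $o(\sigma+nz^2)$. Thus, uniformly for $x\in\mathcal T$ and $\theta\in\mathcal K$,
$$\log\frac{L_\theta(x)}{P(x)}=\beta x^\top Rx-n\psi(z)-\tfrac12\beta^2v_0^2\sigma+o(\sigma+nz^2). \tag{B.5}$$

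Let $\ell(\theta)=\log(L_\theta(X)/P(X))$ and $\tilde\ell=\ell-\log J\le\ell$. By (B.4) and (B.5),
$$\ell(\theta)=v_0^2\sigma(\beta\beta_0-\beta^2/2)-n\psi(z)+o_p(\sigma+nz^2).$$
Summing $L_\theta$ over $\mathcal T$, and using (B.5), (B.3) and $\nu_{\beta,0}(\mathcal T)\to1$, gives
$$\log J(\theta)\ge\tfrac12\beta^2v_0^2\sigma-n\psi(z)-o(\sigma+nz^2).$$

On $\mathcal K$ we have $\psi(z)\ge cz^2$. So, for a large constant $C_2$ and with probability tending to one, $\ell\le0<\ell(\theta_0)$ at all points of $\mathcal K$ with $nz^2\ge C_2\sigma$ or $\beta=3\beta_0$. Since $\ell$ is concave, $\tilde\ell\le\ell\le0$ outside $\mathcal K$ as well. On the rest of $\mathcal K$, we have $z=o(1)$ and
$$\begin{aligned}\ell(\theta)&\le v_0^2\sigma\big(\beta_0^2-(\beta-\beta_0)^2\big)/2+o_p(\sigma),\\ \tilde\ell(\theta)&\le v_0^2\sigma\big(\beta_0^2/4-(\beta-\beta_0/2)^2\big)+o_p(\sigma).\end{aligned} \tag{B.6}$$
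The first bound is attained at $\theta_0$.

The second bound is attained at $\theta^*$. There $z=0$, and $m_0$ is the only nonnegative root and is simple, by the concavity argument of Step 2. A negative root $-t$ would satisfy $\operatorname{artanh}t=\beta_0(t-m_0)/2-B_0$. This forces $t>m_0$, where $\operatorname{artanh}t>\beta_0t+B_0$, a contradiction. Corollary 3.5 now gives $\log J(\theta^*)=\beta_0^2v_0^2\sigma/8+o(\sigma)$, as required.

*Step 4: the posteriors.* Fix a neighborhood $\mathcal U$ of $\theta^*$. By Step 3, $\sup\tilde\ell=\tilde\ell(\theta^*)+o_p(\sigma)$. Moreover, with probability tending to one,
$$\sup_{\mathcal U^c}\tilde\ell\le\tilde\ell(\theta^*)-c\sigma .$$
The function $\tilde\ell$ is $Cn$-Lipschitz, and the ball of radius $1/n$ around $\theta^*$ has prior mass at least $cn^{-2}$. Hence $\tilde\Pi(\mathcal U^c)\le e^{-c\sigma/2}$ with probability tending to one.

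Let $Q\in\mathcal Q$ be centered at $\theta^*$ in the coordinates $(\log\beta,B)$, with covariance $n^{-2}I$. Then
$$\mathrm{KL}(Q,\tilde\Pi)\le\mathrm{KL}(Q,p)+\sup\tilde\ell-\mathbb E_Q\tilde\ell=O(\log n)+o_p(\sigma).$$
The variational formula for relative entropy, used as in [15], gives
$$\tilde Q^*(\mathcal U^c)\le\frac{\mathrm{KL}(\tilde Q^*,\tilde\Pi)+\log2}{\log(1/\tilde\Pi(\mathcal U^c))}=o_p(1).$$
The same argument applies to $\ell$ and $\theta_0$. ∎

### B.4. Proof of Theorem 3.7

**Part (a).** Lemmas 3.2 and A.1 give $J\le e^{Cs}\int e^{-\delta|r(t)|^2/2}dt$. Differentiating (3.1) shows that the Jacobian of $r$ is $I-G\Lambda$, where
$$0\preceq G=U^\top(V_{m(t)}^{-1}-A')^{-1}U\preceq U^\top(I-A')^{-1}U=I .$$

Fix $\eta\in(0,1]$. Split $t=(t_1,t_2)$ and $r=(r_1,r_2)$, with the first block consisting of the eigenvalues at most $1-\eta$. For fixed $t_2$, the map $t_1\mapsto r_1$ is injective, because $\|G_{11}\Lambda_1\|\le1-\eta$. Its Jacobian determinant is
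$$\det(I-\Lambda_1^{1/2}G_{11}\Lambda_1^{1/2})\ge\det(I-\Lambda_1).$$
Also $|t_2|\le\sqrt n+|r_2|$, so $|r_2|^2\ge\eta^2(|t_2|^2/2-n)$. Integrating over $t_1$ and then $t_2$ gives
$$\log J\le Cs+\eta^2n+\sum_{j\le k}\log\frac1{\max(1-\lambda_j,\eta)} .$$
The term $\eta^2n$ is absent if the second block is empty.

For $\lambda>0$ and $u=\max(1-\lambda,\eta)$, we have $1-\lambda^2\le2u$. Therefore
$$\log(1/u)\le\lambda^2\log(1/u)+2u\log(1/u)\le\lambda^2\log(1/\eta)+1 .$$
The sum is thus at most $s\log(1/\eta)+Cs$. This proves the second bound, and the choice $\eta=\sqrt{s/n}$ proves the first.

**Part (c).** Let $X\sim\mu$, $b=b(X)$ and $e=X-b$. Conditioning on all spins other than $X_j$ gives
$$\mathbb E[e_jG(X)]=\mathbb E\big[(1-b_j^2)\,(G|_{X_j=1}-G|_{X_j=-1})/2\big]$$
for any function $G$. In particular,
$$|\mathbb Ee_je_l|\le|A_{jl}|\quad(j\ne l). \tag{B.7}$$
Both statements also hold conditionally on any set of spins not containing $X_j$.

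Condition on $X_1,\dots,X_{i-1}$. Put $s_i=\sum_{j>i}A_{ij}^2$, $S=\sum_{j>i}A_{ij}e_j$ and $v_*=\operatorname{sech}^2(2\gamma)$. Then
$$\mathbb ES=0,\qquad\mathbb E[(AX)_iS]\ge v_*s_i,\qquad\mathbb ES^2\le(1+\gamma)s_i .$$
By Cauchy–Schwarz, the conditional variance of $(AX)_i$ is at least $v_*^2s_i/(1+\gamma)$. Related variance bounds appear in [11]. The conditional variance of $b_i$ is then at least $v_*^4s_i/(1+\gamma)$. Pinsker's inequality in (2.1), with $\sum_is_i=s/2$, gives $\log J\ge v_*^4s/(4+4\gamma)$.

**Part (b).** Let $F(m)=\frac12m^\top Am+h^\top m+H(m)$. Expanding the quadratic form gives the identity
$$\log\frac{L(X)}{\mu(X)}=\log Z-F(b)+\tfrac12e^\top Ae .$$
By (2.1) and (B.7),
$$\log J\ge\log Z-\max F-s/2. \tag{B.8}$$

Consider $A=ww^\top-\operatorname{diag}(w_i^2)$ with $|w|\le2$, and put
$$\Gamma(t)=-t^2/2+\sum_i\log\big(2\cosh(h_i+w_it)\big).$$
Then $s\le|w|^4$ and $Z=e^{-|w|^2/2}(2\pi)^{-1/2}\int e^{\Gamma}$. Also $\max F\le\max\Gamma$, because $\frac12(w^\top m)^2=\max_t(tw^\top m-t^2/2)$. By (B.8),
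$$\log J\ge\log\int e^{\Gamma-\max\Gamma}\,dt-C. \tag{B.9}$$
We now make $\Gamma$ almost flat, using at most $d$ spins with $d$ large.

Put $N=\lfloor d/2\rfloor$, $l=\log N$, $a=l^2$ and $\vartheta=\pi/(2a)$. The probability density $\varphi(z)=\frac a2\operatorname{sech}^2(az)$ has Fourier transform $\vartheta\xi/\sinh(\vartheta\xi)$. Averaging over imaginary shifts in $[-\vartheta,\vartheta]$ multiplies a Fourier transform by the reciprocal of this function. So $\operatorname{sech}^2$ is the convolution of $\varphi$ with
$$\frac1{2\vartheta}\int_{-\vartheta}^{\vartheta}\operatorname{sech}^2(z+iy)\,dy=\frac{\sin2\vartheta}{\vartheta(\cosh2z+\cos2\vartheta)} .$$
With $\kappa=\vartheta/\tan\vartheta<1$, this says that
$$\kappa\operatorname{sech}^2+\varphi*g=1,\qquad g(z)=\frac{\sinh^2z}{\sinh^2z+\cos^2\vartheta}\in[0,1]. \tag{B.10}$$

Let $\omega$ be the measure with density $Ng/(2a)$ on $[-1/l,1/l]$. Its mass is at most $CN/(al^3)$. Let $z_j$ be the points of this interval at which $\int_0^zd\omega$ is a nonzero integer. They are symmetric about zero, and their counting measure differs from $\omega$ by at most two on every interval. The superlevel sets of $\operatorname{sech}^2(a(z-\cdot))$ are intervals, so its integrals against the two measures also differ by at most two.

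For $|z|\le1/(2l)$, restricting $g$ to $[-1/l,1/l]$ lowers $\varphi*g$ by at most $2e^{-a/l}=2/N$. Put $N'=N+2a^2$ and
$$\Sigma(z)=\lfloor\kappa N\rfloor\operatorname{sech}^2z+a^2\sum_j\operatorname{sech}^2(a(z-z_j)).$$
By (B.10), $\Sigma\le N'$ everywhere, and $\Sigma\ge N'-7a^2$ for $|z|\le1/(2l)$.

Take $\lfloor\kappa N\rfloor$ spins with $(w_i,h_i)=(1/\sqrt{N'},0)$. For each $j$, add one spin with $(w_i,h_i)=(a/\sqrt{N'},-az_j)$. There are at most $d$ spins, and
$$|w|^2\le1+Ca/l^3=1+C/l .$$
The function $\Gamma$ is even, and $\Gamma''(t)=-1+\Sigma(t/\sqrt{N'})/N'\le0$. So $\max\Gamma=\Gamma(0)$, and $\Gamma(t)\ge\Gamma(0)-7/2$ for $|t|\le\sqrt{N'}/a$. By (B.9), this block satisfies
$$s\le1+C/\log d,\qquad\log J\ge\tfrac12\log d-2\log\log d-C .$$

Finally, let $d=\lfloor n/s_0\rfloor$. Take $\lfloor s_0/(1+C/\log d)\rfloor$ disjoint copies of the block, and leave the remaining spins isolated. Both $s$ and $\log J$ add over blocks, which gives (b). ∎
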